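# MAXIMUM FLOWS AND UNIFORMLY OPTIMAL PLANS IN A SEARCH GAME WITH NO TIME INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with a zero-sum game in which a target chooses a route and a searcher, not knowing when the target will pass, spreads divisible effort over arcs. Detection is exponential, and the value of a detection does not increase along a route. When the routes have Hoffman's crossing property, as the paths between two nodes of a network do, we express the value of the game by an integral of maximum flows. Without search cost, the searcher then has a uniformly optimal plan, which is optimal for every budget and never withdraws effort as the budget grows. For strictly decreasing values we prove the converse: the formula holds for all parameters, or uniformly optimal plans exist for all detection rates, only if the minimal routes have the crossing property. For arbitrary routes without search cost, the formula gives at least $1-1/e$ of the value, and this constant is sharp. When all paths between two nodes are allowed, the minimum cuts involved are nested, and $O(\log^2(1/\varepsilon))$ minimum cut computations give a plan whose error is at most $\varepsilon$ times the largest detection value.

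## 1. Introduction

This paper studies an ambush against a target who chooses his route in order to evade it. For a stationary target with exponential detection, Koopman[14] obtained the optimal distribution of effort explicitly. His solution is uniformly optimal: when more effort becomes available, the searcher only adds to what is already placed. Stone[17] gives the general theory. For a moving target the objective function is no longer separable, and optimal plans are usually computed by iterative methods such as that of Brown[1].

Hohzaki, Iida and Teramoto[12] considered a target on a network whose passing times are unknown. Their searcher pays for effort and gains a value that depends on the arc of first detection, earlier arcs being worth at least as much as later ones. They gave optimality conditions and an iterative algorithm for known route probabilities, and named the two-sided problem as an extension. Games in which the target picks from a list of paths were solved by mathematical programming by Iida, Hohzaki and Furui[13] and by Hohzaki and Iida[10, 11]. Hohzaki[9] gave linear programming formulations for the detection probability criterion.

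Solutions by flows and cuts are known when the place of detection does not affect the gain. Washburn and Wood[18] solved the game with one inspector by a minimum cut. With equal values on all arcs, our game reduces to lengthening a shortest path at linear cost, as in Fulkerson and Harding[4]. Dahan, Amin and Jaillet[3] and Matuschke[15] treated security games with linear marginal conditions, the latter on general max-flow min-cut systems. To our knowledge, no such solution has been given when repeated chances of detection are combined with a reward for early detection. In that case one cut is generally not enough, and effort on an early arc changes the worth of effort on later ones.

Our first purpose is to solve this game. We use the searcher's guaranteed gain $t$ as a parameter and give an arc of value $V_k$ a capacity proportional to $1/(V_k-t)$. If the routes have the crossing property of Hoffman[8], the game separates into one maximum flow problem for each $t$. Our second purpose is to find exactly how far this solution extends. For strictly decreasing values, the crossing property of the minimal routes is equivalent both to the validity of the formula for all parameters and to the existence, without search cost, of uniformly optimal plans for all detection rates.

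The game is formulated in the next section. Section 3 derives its value and a sharp bound for arbitrary routes, and Section 4 proves the equivalence. Section 5 gives explicit strategies and an algorithm for ordinary networks. Examples follow in Section 6.

## 2. Modeling of Search Game and Formulation

We take the model of [12] and let the target choose his route.

- (1) The search space is a set of arcs $A=\{1,\dots,n\}$.
- (2) The target chooses a route from a nonempty finite family $\Omega$. A route $l$ is a nonempty sequence $l(1),l(2),\dots$ of distinct arcs, which we also regard as a set. Arcs that cannot be searched are omitted, so any family of sequences is allowed.
- (3) The searcher chooses $\varphi\ge 0$ with $|\varphi|=\sum_k\varphi_k\le M$, where $M>0$, and pays $C\cdot\varphi$, where $C_k\ge0$.
- (4) A target passing arc $k$ is detected there with probability $1-\exp(-\alpha_k\varphi_k)$, where $\alpha_k>0$, independently of other arcs. The searcher gains $V_k>0$ if the first detection is on arc $k$. The values $V_k$ are non-increasing along every route.
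- (5) The searcher maximizes, and the target minimizes, the expected gain minus the cost.

Put $x_k=\alpha_k\varphi_k$, written $x=\alpha\varphi$, and $[z]^+=\max\{z,0\}$. Let each arc $k$ signal independently with probability $1-\exp(-x_k)$. For $S\subseteq A$, let $Y_S$ be the largest value of a signalling arc of $S$, or $0$ if there is none. Define

$$R(x,S)=E\,Y_S=\int_0^\infty\Big\{1-\exp\Big(-\sum_{k\in S,\;V_k>t}x_k\Big)\Big\}\,dt. \tag{1}$$

By assumption (4), $R(x,l)$ is the expected gain on route $l$. The function $R$ is non-decreasing in $x$ and in $S$, and concave in $x$. If the values in $S$ are distinct, it is strictly concave in $(x_k)_{k\in S}$, because the sums in Eq.(1) determine these variables. For $k\in S$,

$$\frac{\partial R(x,S)}{\partial x_k}=\int_0^{V_k}\Pr(Y_S\le t)\,dt=E[V_k-Y_S]^+\ \ge\ V_k-R(x,S), \tag{2}$$

and this derivative is positive. If $k\notin S$ and no arc of $S$ has value above $V_k$, then

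$$V_k-R(x,S\cup\{k\})=\exp(-x_k)\,\{V_k-R(x,S)\}>0. \tag{3}$$

A route that contains another is of no use to the target. We delete such routes and assume throughout that **no route contains another**.

Let $u(x)=\min_{l\in\Omega}R(x,l)$. By concavity and the minimax theorem, only the target needs to randomize, and the value of the game is

$$v=\max\{u(\alpha\varphi)-C\cdot\varphi \mid \varphi\ge0,\ |\varphi|\le M\}. \tag{4}$$

A *uniformly optimal plan* is a family $\varphi(M)$, $M>0$, of maximizers of (4) that is non-decreasing in $M$ in every component.

Let $\bar U=\min_l V_{l(1)}$. The function $u$ takes exactly the values in $[0,\bar U)$. For a positive weight vector $w$ and $0\le U<\bar U$, we consider the cheapest way to guarantee the gain $U$:

$$(CP_U)\qquad K_w(U)=\min\{w\cdot x\mid x\ge0,\ u(x)\ge U\}. \tag{5}$$

Following Hoffman[8], we say that $\Omega$ has the *crossing property* if, for any routes $P,Q$ and any common arc $a$, the arcs of $P$ up to $a$ together with the arcs of $Q$ from $a$ on contain a route. The family of all simple paths between two nodes of a directed network has this property.

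## 3. Value of Game and Optimal Search Plan

At *level* $t\ge0$, give arc $k$ the capacity

$$c_k(t)=\frac{w_k}{V_k-t}\quad(t<V_k),\qquad c_k(t)=\infty\quad(t\ge V_k),$$

and let $F_w(t)$ be the value of a maximum flow along the routes:

$$F_w(t)=\max\Big\{\sum_l f_l\ \Big|\ f\ge0,\ \sum_{l\ni k}f_l\le c_k(t)\ \ (k\in A)\Big\}. \tag{6}$$

This function is non-decreasing. It is finite for $t<\bar U$ and infinite for $t\ge\bar U$. A route whose first arc has value $\bar U$ shows that $F_w(t)\ge\min_k w_k/(\bar U-t)$ for $t<\bar U$. Hence $U\mapsto\int_0^UF_w(t)\,dt$ is an increasing bijection from $[0,\bar U)$ to $[0,\infty)$.

A *barrier at level $t$* is a vector $y\ge0$ such that $\sum_{k\in l}y_k\ge1$ for every route and $y_k=0$ whenever $V_k\le t$. By linear programming duality, for $t<\bar U$,

$$F_w(t)=\min\Big\{\sum_{k:\,V_k>t}c_k(t)\,y_k\ \Big|\ y\text{ is a barrier at level }t\Big\}. \tag{7}$$

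Given a measurable choice of barriers $y(t)$, define

$$x_k(U)=\int_0^U\frac{y_k(t)}{V_k-t}\,dt, \tag{8}$$

where the integrand is $0$ for $t\ge V_k$. We call (8) a *sweep plan* if every $y(t)$ attains the minimum in (7). A measurable choice exists: list the finitely many vertices of $\{y\ge0\mid\sum_{k\in l}y_k\ge1,\ l\in\Omega\}$ and take the first one that is an optimal barrier. For a sweep plan, the integrand is at most $F_w(U)/w_k$, and $w\cdot x(U)=\int_0^UF_w(t)\,dt$.

**Lemma 1** *For any $\Omega$ and any measurable choice of barriers with bounded integrands in (8), we have $u(x(U))\ge U$.*

**Proof.** Fix a route $l$ and put $r(t)=R(x(t),l)$. This function is Lipschitz continuous on $[0,U]$, and $r(0)=0$. By Eq.(2), for almost every $t$ with $r(t)\le t$,

$$r'(t)\ \ge\sum_{k\in l,\;V_k>t}y_k(t)\,\frac{V_k-r(t)}{V_k-t}\ \ge\ 1 .$$

Suppose $r(U)<U$, and let $t_0$ be the last point of $[0,U]$ with $r(t_0)\ge t_0$. Integration from $t_0$ to $U$ gives $r(U)\ge U$, a contradiction. **Q.E.D.**

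The next lemma extracts a barrier for each level from an arbitrary plan. It adapts the threshold argument for additive distances in abstract networks (see Matuschke[15, Section 3]) to the nonlinear recursion (3).

**Lemma 2** *If $\Omega$ has the crossing property and $u(x)\ge U$, then $w\cdot x\ge\int_0^UF_w(t)\,dt$.*

**Proof.** For each arc $k$ lying on a route, define

$$\lambda_k=\min_{Q\in\Omega,\ k\in Q}R(x,\{\text{arcs of }Q\text{ after }k\}),\qquad \lambda_k^+=V_k-\exp(-x_k)(V_k-\lambda_k).$$

Then $0\le\lambda_k\le\lambda_k^+<V_k$, and

$$w_kx_k=\int_{\lambda_k}^{\lambda_k^+}c_k(t)\,dt. \tag{9}$$

We claim that for $0\le t<U$ the set $B(t)=\{k\mid\lambda_k\le t<\lambda_k^+\}$ meets every route $P$.

The last arc $k$ of $P$ has $\lambda_k=0$, so there is a first arc $a$ of $P$ with $\lambda_a\le t$. Suppose that $\lambda_a^+\le t$. Let $Q$ attain $\lambda_a$, and let $T$ consist of $a$ and the later arcs of $Q$. By Eq.(3), $R(x,T)=\lambda_a^+\le t$. The crossing property gives a route $S$ each of whose arcs lies in $T$ or precedes $a$ on $P$. Since $R(x,S)\ge U>t$, the route $S$ is not contained in $T$. Let $k$ be its last arc outside $T$. Then $\lambda_k\le R(x,T)\le t$, and $k$ precedes $a$ on $P$. This contradicts the choice of $a$. Hence $a\in B(t)$.

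The indicator vector of $B(t)$ is therefore a barrier at level $t$, and $\sum_{k\in B(t)}c_k(t)\ge F_w(t)$. We integrate over $[0,U)$ and use Eq.(9). **Q.E.D.**

Put $w_k(\mu)=(C_k+\mu)/\alpha_k$. We write $F$ for $F_w$ with $w_k=1/\alpha_k$, and define $\hat U(M)$ by

$$\int_0^{\hat U(M)}F(t)\,dt=M. \tag{10}$$

**Theorem 1** *Suppose that $\Omega$ has the crossing property.*

*(i) Every sweep plan solves $(CP_U)$, and $K_w(U)=\int_0^UF_w(t)\,dt$.*

*(ii) The value of the game is*

$$v=\inf_{\mu>0}\Big\{\mu M+\int_0^\infty\big[1-F_{w(\mu)}(t)\big]^+dt\Big\}. \tag{11}$$

*(iii) If $C=0$, then $v=\hat U(M)$. For any sweep plan with weights $1/\alpha_k$, the family $\varphi_k(M)=x_k(\hat U(M))/\alpha_k$ is uniformly optimal.*

**Proof.** (i) This follows from Lemmas 1 and 2.

(ii) Problem (4) is concave, and $\varphi=0$ satisfies the budget constraint strictly. Lagrangean duality gives $v=\min_{\mu\ge0}g(\mu)$, where

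$$g(\mu)=\mu M+\sup_{x\ge0}\{u(x)-w(\mu)\cdot x\}.$$

Since $g(\mu)\le g(0)+\mu M$, the infimum over $\mu>0$ is also $v$. For $\mu>0$, part (i) shows that the supremum equals $\sup_U\int_0^U(1-F_{w(\mu)}(t))\,dt$. This is the integral in (11), because $F_{w(\mu)}$ is non-decreasing.

(iii) With these weights, $w\cdot x=|\varphi|$. By (i), the gain $U$ can be guaranteed if and only if $U\le\hat U(M)$. Both $\hat U(M)$ and $x(U)$ are non-decreasing. **Q.E.D.**

In case (iii), the searcher should thus always add the next unit of effort to a currently minimum barrier. Without the crossing property, this rule still has a guarantee.

**Theorem 2** *Let $\Omega$ be arbitrary and $C=0$. For every $M$, the non-decreasing plan in Theorem 1(iii) guarantees $\hat U(M)$, and*

$$(1-1/e)\,v\ \le\ \hat U(M)\ \le\ v. \tag{12}$$

*The constant $1-1/e$ in (12) cannot be increased.*

**Proof.** The guarantee and the right inequality follow from Lemma 1. Let $x=\alpha\varphi$ be optimal, and let $0\le t<v$. We use the threshold bound familiar from prophet inequalities[16]: $Y_l$ is at most $t$ plus the sum of $[V_k-t]^+$ over the signalling arcs of $l$. Hence

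$$v\le R(x,l)\le t+\sum_{k\in l}x_k[V_k-t]^+ .$$

So $y_k=x_k[V_k-t]^+/(v-t)$ is a barrier at level $t$, and Eq.(7) gives $F(t)\le M/(v-t)$. The integral of this bound over $[0,(1-1/e)v]$ equals $M$, which proves the left inequality.

For sharpness, let $M=1$, $m\ge2$ and $H>1$. Take $m$ high arcs with value $H$ and rate $1/H$. For $j=1,\dots,m-1$, take a low arc $a_j$ with value $j/m$ and rate $H$. A route of type $j\in\{0,\dots,m-1\}$ consists of any $m-j$ high arcs, followed by $a_j$ if $j>0$.

Put effort $(1-\gamma)/m$ on each high arc and $\gamma/m$ on each low arc, where $0<\gamma<1$. As $H\to\infty$, the gain on a route of type $j$ tends to $(1-\gamma)(m-j)/m+j/m\ge1-\gamma$. Thus $\liminf_{H\to\infty}v\ge1$.

For $j/m\le t<(j+1)/m$, the high arcs have capacity at least $1$, and $a_j$, if present, has infinite capacity. A uniform flow on the routes of type $j$ gives

$$F(t)\ge \frac{m}{m-j}\ge\frac1{1+1/m-t}.$$

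Therefore $\hat U(1)\le(1-1/e)(1+1/m)$, and $m$ is arbitrary. **Q.E.D.**

## 4. Necessary and Sufficient Condition for Uniformly Optimal Plan

If all values are equal, $(CP_U)$ is a linear program in which $U$ only scales the right-hand side. Uniformly optimal plans then exist for every $\Omega$ when $C=0$. This changes when earlier detection is strictly better.

**Theorem 3** *Fix $\Omega$, in which no route contains another, and fix values that strictly decrease along every route. The following are equivalent.*

*(a) $\Omega$ has the crossing property.*

*(b) Formula (11) holds for all $\alpha$, $C$ and $M$.*

*(c) For every $\alpha$, the game with $C=0$ has a uniformly optimal plan.*

We first show that every failure of crossing contains a simple configuration.

**Lemma 3** *Suppose that the values strictly decrease along every route and that the crossing property fails. Then there are routes $P,Q$, a common arc $a$, an arc $b\in Q\setminus P$ preceding $a$ on $Q$, and a nonempty set $D\subseteq P\setminus Q$ of arcs following $a$ on $P$, such that every route $S\subseteq P\cup Q$ satisfies:*

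*(i) if $b\notin S$, then $D\subseteq S$;*

*(ii) if $S\cap D=\emptyset$, then $a\in S$.*

**Proof.** For $Z\subseteq A$, write $S^\circ=S\setminus Z$. Call a route $S$ *$Z$-minimal* if no route $T$ has $T^\circ\subsetneq S^\circ$. Call $(P,Q,Z)$ a *defect* if $P$ and $Q$ are $Z$-minimal, $P^\circ\neq\emptyset$, and the first arc of $P^\circ$ belongs to $Q^\circ$ but is not its first arc.

*A defect exists.* Choose a violation $(P,Q_0,a)$ of the crossing property with $V_a$ as large as possible. Let $Z$ be the set of arcs of $P$ before $a$. Let $X$ consist of $Z$ and the arcs of $Q_0$ from $a$ on, so that $X$ contains no route. Among the routes contained in $Z\cup Q_0$, choose $Q$ with $Q^\circ$ minimal under inclusion. Then $Q$ is $Z$-minimal. So is $P$, because $Z\subseteq P$.

Since $Q\not\subseteq X$, the route $Q$ has an arc of value above $V_a$. Let $k$ be its last such arc. All later arcs of $Q$ lie on $Q_0$ from $a$ on. By the choice of $a$, crossing holds at $k$. If $k\in Z$, following $P$ up to $k$ and then $Q$ gives a route inside $X$, which is impossible. Hence $k\in Q_0\setminus Z$. Following $Q_0$ up to $k$ and then $Q$ gives a route inside $Q_0$, which must be $Q_0$ itself. Therefore $a\in Q$. As $k$ precedes $a$ in $Q^\circ$, the triple $(P,Q,Z)$ is a defect.

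*A smallest defect has the stated properties.* Now choose a defect $(P,Q,Z)$ with $|P^\circ\cup Q^\circ|$ minimum. Let $a$ and $b$ be the first arcs of $P^\circ$ and $Q^\circ$, respectively. Any arc of $P^\circ\cap Q^\circ$ other than $a$ follows $a$ on both routes. Adding it to $Z$ would keep both routes minimal and give a smaller defect. Thus $P^\circ\cap Q^\circ=\{a\}$. Put $D=P^\circ\setminus\{a\}$. Then $b\notin P$ and $D\cap Q=\emptyset$. Also $D\ne\emptyset$, since $Q$ is $Z$-minimal.

For (i), choose a $Z$-minimal route $T$ with $T^\circ\subseteq S^\circ$. The set $T^\circ$ is nonempty because $P$ is $Z$-minimal. Let $k$ be its first arc. If $k\in D$, then $(T,P,Z)$ is a defect, and it is smaller because it omits $b$. So $k\in Q^\circ\setminus\{b\}$, and $(T,Q,Z)$ is a defect. Minimality forces $T^\circ\cup Q^\circ=P^\circ\cup Q^\circ$, whence $D\subseteq T^\circ\subseteq S$.

For (ii), we have $S^\circ\subseteq Q^\circ$. Hence $S^\circ=Q^\circ$, and $a\in S$. **Q.E.D.**

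**Proof of Theorem 3.** Theorem 1 shows that (a) implies (b). Assume (b), and let $C=0$, so that $F_{w(\mu)}=\mu F$. Taking $\mu=1/F(\hat U(M))$ in (11) gives $v\le\hat U(M)$. By Theorem 2, the sweep plan is then uniformly optimal, which proves (c).

Assume (c), and suppose that (a) fails. For any $w>0$ and $0<U<U'<\bar U$, we may apply (c) with $\alpha_k=1/w_k$ to the budgets $K_w(U)\le K_w(U')$. This yields

$$\text{solutions }\tilde x\text{ of }(CP_U)\text{ and }z\text{ of }(CP_{U'})\text{ with }\tilde x\le z. \tag{13}$$

We shall contradict (13) by forcing the effort on one arc to decrease.

*Choice of levels.* Take $P,Q,a,b,D$ from Lemma 3, and put $N=P\cup Q$. Fix $0<U<V_{\min}=\min_kV_k$. Choose a nonnegative vector $x^*$ on $N$, positive exactly on $\{b\}\cup D$, such that

$$R(x^*,\{b\})=R(x^*,D)=U.$$

Then $R(x^*,P)=R(x^*,Q)=U$. By Lemma 3(i), $R(x^*,S)\ge U$ for every route $S\subseteq N$.

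Obtain $x'$ from $x^*$ by raising component $a$ from $0$ to $\delta$, and put

$$U'=R(x',P)=U+(1-e^{-\delta})(V_a-U).$$

Fix $\delta\in(0,\log2]$ so small that $U'<V_{\min}$ and

$$R(x^*,\{b,d\})>U'\qquad(d\in D). \tag{14}$$

Since $V_b>V_a$, we also have

$$R(x',\{b,a\})=U+(1-e^{-\delta})\Big(V_a-\frac{V_a}{V_b}\,U\Big)>U'. \tag{15}$$

Fix $L$ with $V_{\min}(1-e^{-L})\ge U'$. Any route containing an arc with $x_k=L$ has gain at least $U'$.

*Restriction to $N$.* Consider the two problems with only the variables in $N$ and the routes inside $N$. Statement (13) holds for them too, for any positive weights on $N$. To see this, give the other arcs weight $\eta>0$ and apply (13). Every feasible vector on $N$ extends to a feasible vector on $A$ by the constant $L$. So the restrictions of $\tilde x$ and $z$ are feasible and cost at most $\eta Ln$ more than the restricted optima. They are bounded as $\eta\to0$, and a convergent subsequence gives the claim. From now on we use the restricted problems.

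*Choice of weights.* Let $p$ be the gradient $\nabla R(x^*,P)$, with the components of the arcs preceding $a$ on $P$ doubled. Both $x^*$ and $x'$ vanish on those arcs. For $\varepsilon>0$, put

$$w=p+\varepsilon\nabla R(x^*,Q),$$

which is positive on $N$. If $x\ne x^*$ is feasible at level $U$, strict concavity gives

$$
\begin{aligned}
w\cdot(x-x^*)&\ge\{\nabla R(x^*,P)+\varepsilon\nabla R(x^*,Q)\}\cdot(x-x^*)\\
&>\{R(x,P)-U\}+\varepsilon\{R(x,Q)-U\}\ \ge\ 0.
\end{aligned}
$$

So $x^*$ is the only solution at level $U$. By (13), there is a solution $z^\varepsilon\ge x^*$ at level $U'$.

*The limit $\varepsilon\to0$.* Passing from $x^*$ to $x'$ multiplies $\Pr(Y_P\le t)$ by $e^{-\delta}$ for $t<V_a$ and leaves it unchanged otherwise. By Eq.(2) and $e^\delta\le2$, we have $p\ge e^\delta\nabla R(x',P)$, with equality on $a$ and the later arcs of $P$. The same concavity argument shows that the restriction of $x'$ to $P$ is the only minimizer of $p\cdot x$ over nonnegative vectors on $P$ with $R(x,P)\ge U'$.

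The vector equal to $x'$ on $P$ and to $L$ on $N\setminus P$ is feasible at level $U'$, since every other route has an arc outside $P$. Hence

$$p\cdot z^\varepsilon\le w\cdot z^\varepsilon\le p\cdot x'+O(\varepsilon).$$

As $p$ is positive on $P$, the vectors $z^\varepsilon$ are bounded on $P$, and they converge there to $x'$. In particular, $z_a^\varepsilon\to\delta$.

By Lemma 3(ii), every route in $N$ through $b$ contains $a$ or an arc of $D$. For small $\varepsilon$, inequalities (14) and (15) show that all these routes have gain strictly above $U'$ under $z^\varepsilon$. The positive component $z^\varepsilon_b$ can therefore be lowered, contrary to optimality. **Q.E.D.**

## 5. Method for Optimal Solution

In this section, $\Omega$ is the family of all simple paths from a node $\sigma$ to a node $\tau$ of a directed network. Assumption (4) remains in force. Then $F_w(t)$ is an ordinary maximum flow value. We identify a cut with its set of nodes on the side of $\sigma$. For $t<\bar U$, let $X(t)$ be the smallest minimum cut at level $t$.

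### 5.1 Nested cuts and strategy of the target

Gallo, Grigoriadis and Tarjan[5] use the nesting of minimum cuts when only the arcs at the source and the sink vary. Further sufficient conditions are given in [6]. Here all capacities vary, and nesting comes from the order of the values.

**Lemma 4** *If $0\le t<t'<\bar U$, then $X(t')\subseteq X(t)$.*

**Proof.** Write $X=X(t)$ and $X'=X(t')$. Let $I$ be the set of arcs from $X\cap X'$ to $X'\setminus X$. Let $J$ be the set of arcs from $X'\setminus X$ to the complement of $X'$. Replacing $X'$ by $X\cap X'$ removes $J$ from the cut and adds $I$.

Take a maximum flow at level $t$ along simple paths, with arc flows $f_k$. It saturates every arc leaving $X$, and none of its paths returns to $X$. So each of its paths uses at most one arc $k\in I$, and in that case later uses an arc $j\in J$. The cut $X'$ has finite capacity at level $t'$, so $V_k\ge V_j>t'$. The ratios $\rho_k=(V_k-t)/(V_k-t')$ therefore satisfy $\rho_k\le\rho_j$. Every arc of $I$ carries positive flow, and summing over the paths gives

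$$\sum_{k\in I}c_k(t')=\sum_{k\in I}\rho_kf_k\le\sum_{j\in J}\rho_jf_j\le\sum_{j\in J}c_j(t').$$

Thus $X\cap X'$ is a minimum cut at level $t'$, and it must equal $X'$. **Q.E.D.**

Fix $w>0$ and $0<U<\bar U$. Define the *height* of node $i$ by $h_i=\sup\{t\in[0,U)\mid i\in X(t)\}$, with $h_i=0$ if the set is empty. Then $h_\sigma=U$ and $h_\tau=0$. The sweep plan given by the cuts $X(t)$ assigns to an arc $k=(i,j)$

$$x_k=\log\frac{V_k-h_j}{V_k-h_i}\quad\text{if }h_i>h_j,\qquad x_k=0\quad\text{otherwise}. \tag{16}$$

For each height $t$ that occurs, choose a maximum flow $f^t$ at level $t$ whose support has no cycle. Consider the following Markov rule: *at node $i\ne\tau$, the target takes an outgoing arc $k$ with probability proportional to $f_k^{h_i}$.*

**Theorem 4** *The rule defines a probability distribution $\pi$ on $\Omega$. With $x$ given by (16), the plan $\varphi_k=x_k/\alpha_k$ and $\pi$ form a saddle point of the game in each of the following cases:*

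*(i) $C=0$, $w_k=1/\alpha_k$ and $U=\hat U(M)$;*

*(ii) $w=w(\mu)$ for some $\mu\ge0$, $F_w(U)=1$, $|\varphi|\le M$ and $\mu(M-|\varphi|)=0$.*

**Proof.** Let $t$ be a height. If $t>0$, the set $\{i\mid h_i\ge t\}$ equals $X(t')$ for $t'$ slightly below $t$. If $t<U$, the set $\{i\mid h_i>t\}$ equals $X(t')$ for $t'$ slightly above $t$. Cut capacities are continuous in the level, with values in $(0,\infty]$, so these sets are minimum cuts at level $t$.

Consequently, an arc $k=(i,j)$ with $h_i>h_j$ is saturated by both $f^{h_i}$ and $f^{h_j}$. An arc with $h_i<h_j$ carries neither flow. With Eq.(16), we obtain for every arc

$$\exp(-x_k)\,f_k^{h_i}=f_k^{h_j}. \tag{17}$$

Arcs with $f_k^{h_i}>0$ never lead to a greater height, and they form no cycle within one height. By Eq.(17), every node other than $\tau$ that the target reaches has positive outflow. So he follows a simple path to $\tau$. Induction in topological order, using Eq.(17) and the conservation of $f^{h_j}$ at node $j$, shows that he enters arc $k=(i,j)$ undetected with probability $f_k^{h_i}/F_w(U)$.

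By Eqs.(3) and (16), the part of his path from node $i$ on has gain $h_i$. Every path in the support of $\pi$ thus has gain $U$, and is a best reply by Lemma 1. Moreover,

$$\frac{\partial}{\partial x_k}\sum_l\pi(l)R(x,l)=\frac{f_k^{h_i}}{F_w(U)}\,e^{-x_k}(V_k-h_j)=\frac{f_k^{h_i}(V_k-h_i)}{F_w(U)}\le\frac{w_k}{F_w(U)},$$

with equality if $x_k>0$. These are the Kuhn–Tucker conditions of the searcher's concave problem against $\pi$. The budget multiplier is $1/F_w(U)$ in case (i) and $\mu$ in case (ii). **Q.E.D.**

### 5.2 Algorithm

We now allow arbitrary $C\ge0$ and $M>0$. Fix an integer $r\ge1$. Put $\eta=\bar U/2^r$ and $t_j=j\eta$. For $\mu>0$, we construct a plan $\varphi^\mu$ as follows. With $w=w(\mu)$, find the cuts $X(t_j)$ for $1\le j<2^r$. Let $J$ be the largest such $j$ with $F_w(t_j)\le1$, or $0$ if there is none. In Eq.(8), use the arcs leaving $X(t_j)$ as the barrier on $(t_{j-1},t_j]$. Set $\varphi_k^\mu=x_k(t_J)/\alpha_k$.

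**(Step1)** Set $\mu_1=\eta/M$ and $\mu_2=\bar U/M$. If $|\varphi^{\mu_1}|\le M$, output $\varphi^{\mu_1}$ and stop.

**(Step2)** Repeat $r$ times: put $\mu=(\mu_1+\mu_2)/2$, and replace $\mu_1$ by $\mu$ if $|\varphi^\mu|>M$, or $\mu_2$ by $\mu$ otherwise.

**(Step3)** Output the convex combination of $\varphi^{\mu_1}$ and $\varphi^{\mu_2}$ whose total effort is $M$.

**Theorem 5** *The output is feasible and guarantees an expected reward of at least $v-2^{1-r}\bar U$. In exact arithmetic, it can be found with at most $r(r+2)$ minimum cut computations, each on a network of at most $2n$ arcs.*

**Proof.** Write $G(\varphi)=u(\alpha\varphi)-C\cdot\varphi$. By Lemma 1, $x=\alpha\varphi^\mu$ satisfies $u(x)\ge t_J$. Since capacities increase with the level, $w\cdot x\le\eta\sum_{j=1}^JF_w(t_j)\le\bar U$. Hence $\mu|\varphi^\mu|\le\bar U$, and

$$u(x)-w\cdot x\ \ge\ \eta\sum_{j\ge1}[1-F_w(t_j)]^+\ \ge\ \int_0^\infty[1-F_w(t)]^+dt-\eta .$$

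By Eq.(11),

$$G(\varphi^\mu)+\mu(M-|\varphi^\mu|)\ge v-\eta. \tag{18}$$

If the algorithm stops in (Step1), this gives $G\ge v-2\eta$. Otherwise $|\varphi^{\mu_1}|>M\ge|\varphi^{\mu_2}|$ holds throughout, and finally $\mu_2-\mu_1\le\eta/M$. Let $\theta$ be the coefficient of $\varphi^{\mu_1}$ in (Step3), and put

$$\Delta=\theta(|\varphi^{\mu_1}|-M)=(1-\theta)(M-|\varphi^{\mu_2}|)\le M.$$

By concavity and (18), the output satisfies $G\ge v-\eta-(\mu_2-\mu_1)\Delta\ge v-2\eta$.

At most $r+2$ plans are constructed. For each, we use the halving technique for nested cuts (see [2, 7]). By Lemma 4, all the cuts are encoded by one index per node, namely the number of $j$ with $i\in X(t_j)$. We find the binary digits of these indices in $r$ rounds.

In a round, group the nodes other than $\sigma,\tau$ by the digits already known. The next digit in a group asks for membership in a single cut $X(t_j)$. This cut contains all higher groups and no lower group. Merge the former with $\sigma$ and the latter with $\tau$, and keep only the arcs incident to the group. The smallest minimum cut of this network at level $t_j$ gives the digit. Each arc occurs in at most two such networks. Joined at $\sigma$ and $\tau$, they form one minimum cut problem with at most $2n$ arcs.

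The indices give any $F_w(t_j)$ directly, so $J$ is found by bisection. The plan is then given by Eq.(16), with $h_i$ equal to $\eta$ times the smaller of $J$ and the index of $i$. **Q.E.D.**

## 6. Numerical Examples

**(1) Basic case.** We take the network of [12]. Its routes $(1,2,3)$, $(1,7,8,3)$, $(4,5,6)$, $(4,9,10,6)$ and $(11,12)$ are all the paths through three parallel branches. The parameters are $M=5$, $C_k=1$, $\alpha_k=0.2$ and

$$(V_1,\dots,V_{12})=(20,17,15,18,17,15,17,16,17,16,19,16).$$

For $\mu=0$, arcs 1, 4 and 11 form a minimum cut at every level below $\bar U$, and

$$F_{w(0)}(t)=\frac5{20-t}+\frac5{18-t}+\frac5{19-t}.$$

This equals $1$ at $U\approx3.956$. Equation (16) gives $(\varphi_1,\varphi_4,\varphi_{11})\approx(1.102,1.241,1.167)$, whose total is below $M$. By Theorem 4(ii), $v\approx0.446$, and the target takes the three branches with probabilities $0.312$, $0.356$ and $0.332$.

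**(2) Change of cut.** In the same network, put $C=0$ and $\alpha_1=1/7$. The minimum cut consists of arcs 3, 4 and 11 for $t<2.5$, and of arcs 1, 4 and 11 for $t>2.5$. The change occurs at $M\approx2.365$. From then on, the effort on arc 3 stays in place and a new line of search grows in front of it, as Table 1 shows.

Table 1: A uniformly optimal plan

| $M$ | $v$ | $\varphi_1$ | $\varphi_3$ | $\varphi_4$ | $\varphi_{11}$ |
|---|---|---|---|---|---|
| 2.365 | 2.500 | 0 | 0.912 | 0.748 | 0.705 |
| 5.000 | 4.880 | 1.023 | 0.912 | 1.581 | 1.484 |

**(3) Failure of crossing.** Let the routes be $Q=(b,a)$ and $P=(a,d)$, with $C=0$. In the order $b,a,d$, let the values be $(3,2,1)$ and the weights $1/\alpha_k$ be $(3,5,1)$.

- At $U=1/2$, the solution is $x=(\log\frac65,\,0,\,\log2)$, where $w=\frac65\nabla R(x,Q)+2\nabla R(x,P)$.
- At $U=5/3$, the solution is $x=(\log\frac98,\,\log4,\,\log3)$, where $w=\frac94\nabla R(x,Q)+12\nabla R(x,P)$.

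Both solutions are unique by strict concavity, so the effort on $b$ must fall as the budget grows. For this family, maximum flow equals minimum cut for all capacities. That property, which is decisive in the linear setting of [15], is therefore not sufficient here.

## 7. Conclusions

We have solved the two-sided version of the search problem of [12] for routes with the crossing property. The expected reward is not separable over arcs, but the game separates over levels of guaranteed gain, and each level is a maximum flow problem. Without search cost, this gives a uniformly optimal plan against an evading target. For strictly decreasing values, the crossing property of the minimal routes is also necessary for such plans to exist for all detection rates.

Two questions remain. Theorem 2 determines the worst error of the flow formula without search cost, but another non-decreasing plan might guarantee more than $1-1/e$ of the value on arbitrary routes. Also, if values may increase along a route, the payoff need not be concave, and our results do not cover that game.
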